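# Robust Sign-Perturbed Sums with Dependent Noise: Guarantees under Non-Causal Sign Tampering and Gaussian Colouring

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust Sign-Perturbed Sums (SPS), due to Carè, Csáji and Campi, builds finite sample confidence regions for linear regression under independent noise with asymmetric deviation at most $\bar\eta$. It draws a random set of time indices and takes the worst case over the signs of the residuals there. We ask what else this device protects against, and show that the unchanged algorithm handles two kinds of dependence. First, with the same $\bar\eta$, the confidence level survives an adversary who sees the whole noise record and rewrites originally fair signs on an independent random subset of density $\bar\eta$. Second, the least-absolute-deviation version keeps its level for noise with a non-singular Gaussian copula, for an $\bar\eta<1$ determined by the marginal sign biases and the condition number of the correlation matrix $\Sigma$. For zero medians and $\|\Sigma-I\|\le\delta$, the smallest $\bar\eta$ that works for all sample sizes, model orders and regressors lies between $\delta/\pi$ and $(1+\sqrt2)\delta/\pi$, to first order in $\delta$. For zero-mean Gaussian noise with $\delta<1$ and $n$ samples, the least-squares version loses at most $n(1+\bar\eta)^{-(1-\delta^2)/(32\delta)}$ in confidence.**

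## I. Introduction

A confidence region certifies an identified model only as far as its assumptions on the noise hold. The *Sign-Perturbed Sums* (SPS) method [2] achieves an exact, user-chosen coverage from finitely many data under two assumptions: the noise terms are *symmetric* and *independent*. Carè, Csáji and Campi [1] relaxed the first. They imagined an oracle that symmetrises each noise term by occasionally flipping its sign. They then removed the oracle by trying all the flips it might have made.

That oracle treats one sample at a time. The resulting algorithm, however, tries every joint pattern of flips on a random set, so it also covers oracles that look at the entire record. This raises our question: *which noise processes does the robustified algorithm actually protect against?*

### A. Problem Setting

The data come from the linear regression

$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,$$

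with deterministic $\varphi_t\in\mathbb R^d$ and invertible $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^{\mathrm T}$. Fix integers $m>q>0$ and put $\varepsilon_t(\theta)\triangleq Y_t-\varphi_t^{\mathrm T}\theta$. SPS forms the sums

$$S_i(\theta)\triangleq R_n^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t\varepsilon_t(\theta),\qquad i=0,\dots,m-1,$$

where $\alpha_{0,t}=1$ and the other $\alpha_{i,t}$ are independent fair signs. It rejects $\theta$ if $\|S_0(\theta)\|$ is among the $q$ largest norms, with ties broken by a random permutation. For independent symmetric noise, $\theta^*$ is rejected with probability exactly $q/m$ [2, Theorem 1]. The least-absolute-deviation variant, LAD-SPS, uses $\mathrm{sign}(\varepsilon_t(\theta))$ in place of $\varepsilon_t(\theta)$. Its sums are denoted by $Z_i(\theta)$.

The robust algorithms of [1] take a parameter $\bar\eta\in[0,1)$. They draw a set $\mathcal U$ that contains each index independently with probability

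$$\bar\lambda\triangleq\frac{\bar\eta}{1+\bar\eta}.$$

They accept $\theta$ if the basic algorithm accepts it after *some* change of the signs of the residuals in $\mathcal U$. We write $\widehat\Theta_{\bar\eta}$ and $\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}$ for the resulting regions. The signs $\alpha_{i,t}$, the permutation, $\mathcal U$ and the noise vector are mutually independent. In statements about LAD-SPS we assume $N_t\neq0$ almost surely.

It is shown in [1] that $\widehat\Theta_{\bar\eta}$ has coverage at least $1-q/m$ if the $N_t$ are independent and $|\mathbb E[\mathrm{sign}(N_t)\mid |N_t|\,]|\le\bar\eta$. For the LAD version, the bound is only needed on $|\mathbb E\,\mathrm{sign}(N_t)|$.

### B. Relaxations of the Independence Assumption in the Literature

Finite sample guarantees under coloured noise are available if the noise filter is parametrised and tested together with $\theta$ [3], [4], or if the input is randomised [5], [6]. Critical values of particular tests can also be recalibrated over a class of Gaussian covariances [7]. Block SPS [2, Section V-C] needs none of this, but its coverage under correlated noise is only approximate. Sign tests are exact for *mediangales* [8], whose non-zero signs are still independent and fair.

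Bounded sign bias also appears in sensitivity analysis for observational studies [9]. Its causal version, which bounds the bias of each sign given the past, is the Santha–Vazirani source [10]. The oracle of [1] extends directly to this case if it is run sequentially. Neither of the models below reduces to that case (Remarks 1 and 2). Corruption of a random subset of a sample, and the advantage an adversary gains from seeing the sample, are studied in learning theory [11].

### C. Aim and Structure

We prove new coverage guarantees for the algorithms of [1]. The regions, and hence their size and computational cost, are unchanged. The proofs of the guarantees use nothing about the SPS statistic beyond its level under fair signs, so they apply to any sign test robustified in the same way.

Section II treats non-causal sign tampering. Section III treats LAD-SPS under a Gaussian copula and gives lower bounds. Section IV gives a weaker guarantee for least squares under Gaussian noise, with an additive loss.

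## II. Robust SPS with Non-Causal Asymmetry

### A. Admissible Sign Distributions

For $x\in\{-1,1\}^n$ and $V\subseteq\{1,\dots,n\}$, let $[x,V]$ be the *face* of sign vectors that agree with $x$ outside $V$. For a real function $f$ on the cube and $\ell\ge0$, define

$$M_\ell f(x)\triangleq\mathbb E\min_{s\in[x,\mathcal U]}f(s),$$

where $\mathcal U$ contains each index independently with probability $1-e^{-\ell}$. The algorithm corresponds to $\ell=\ln(1+\bar\eta)$.

Let $u$ be the uniform distribution on the cube, and write $\mu(f)$ for the mean of $f$ under $\mu$. We call $\mu$ *$\bar\eta$-admissible* if

$$\mu\big(M_{\ln(1+\bar\eta)}f\big)\le u(f)\qquad\text{for every }f.$$

Admissibility is preserved when $\bar\eta$ increases. From now on, write $N_t=c_t|N_t|$ with $c\in\{-1,1\}^n$.

*Lemma 1:* If the law of $c$ is $\bar\eta$-admissible, then $\mathbb P\{\theta^*\in\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}\}\ge1-q/m$. If the conditional law of $c$ given $(|N_t|)_{t\le n}$ is $\bar\eta$-admissible outside an event of probability $\gamma$, then $\mathbb P\{\theta^*\in\widehat\Theta_{\bar\eta}\}\ge1-q/m-\gamma$.

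*Proof:* For the second claim, condition on the magnitudes, the $\alpha_{i,t}$ and the permutation. Let $f(s)$ be the indicator that SPS rejects $\theta^*$ when the noise is $(s_t|N_t|)$. Robust SPS rejects exactly when $\min_{[c,\mathcal U]}f=1$. Under admissibility, this has conditional probability at most $u(f)$. By [2, Theorem 1], the average of $u(f)$ over the $\alpha_{i,t}$ and the permutation is $q/m$. The first claim follows by applying this argument to the noise $c$. ■

### B. An Adversary Who Sees the Whole Record

Let $\omega_1,\dots,\omega_n$ be i.i.d. with

$$\mathbb P\{\omega_t=1\}=\mathbb P\{\omega_t=-1\}=\frac{1-\bar\eta}2,\qquad\mathbb P\{\omega_t=*\}=\bar\eta.$$

We say that $c$ is *$\bar\eta$-tampered* if $c_t=\omega_t$ whenever $\omega_t\neq*$. The other signs are arbitrary. They may depend on all of $\omega$ and on all the magnitudes, past and future.

This includes every sequence whose conditional mean $\eta_t$ given the past satisfies $|\eta_t|\le\bar\eta$: at a star, draw a sign with mean $\eta_t/\bar\eta$. In particular, conditionally on the magnitudes, it includes the noise model of [1].

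*Theorem 1 (Non-Causal Tampering):* The law of an $\bar\eta$-tampered sign vector is $\bar\eta$-admissible. Hence $\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}$ has coverage at least $1-q/m$. The same holds for $\widehat\Theta_{\bar\eta}$ if $\omega$ is independent of the magnitudes.

*Proof:* Fix $f$ and let $g=M_{\ln(1+\bar\eta)}f$. Order the cube totally so that $g$ is non-decreasing. The vector $\omega$ specifies a face containing $c$. Let $\hat c$ be the largest point of that face. Since $g(c)\le g(\hat c)$, it suffices to show that $\mathbb E g(\hat c)\le u(f)$.

Fix $x$. The probability that $\omega$ specifies the face $[x,V]$ is

$$\bar\eta^{|V|}\Big(\frac{1-\bar\eta}2\Big)^{n-|V|}=\Big(\frac{1+\bar\eta}2\Big)^n(2\bar\lambda)^{|V|}(1-2\bar\lambda)^{n-|V|}.\tag{1}$$

Let $T_x(V)$ be the indicator that $x$ is the largest point of $[x,V]$. Let $\psi_x(V)=\mathbb E\min_{[x,D]}f$, where $D$ is a uniformly random subset of $V$. Both functions are non-increasing in $V$. Flipping $x$ on $D$ gives a uniform point of $[x,V]$, so the average of $f$ over $[x,V]$ is at least $\psi_x(V)$.

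Now let $V$ contain each index independently with probability $2\bar\lambda$. Then $D$ has the law of $\mathcal U$, so $\mathbb E\psi_x(V)=g(x)$. A uniform point of the face specified by $\omega$ is uniform on the cube. Therefore, by (1),

$$\begin{aligned}u(f)&\ge\Big(\frac{1+\bar\eta}2\Big)^n\sum_x\mathbb E[T_x(V)\psi_x(V)]\\&\ge\Big(\frac{1+\bar\eta}2\Big)^n\sum_x\mathbb E[T_x(V)]\,g(x)=\mathbb Eg(\hat c).\end{aligned}$$

The second step is Harris's inequality [12]: two non-increasing functions of independent variables are non-negatively correlated. Lemma 1 gives the coverage statements. ■

No smaller $\bar\lambda$ would give admissibility, even for independent signs, as $f(s)=\mathbb 1\{s_1=1\}$ shows. So the rate chosen in [1] for independent noise is also the exact rate for this adversary.

*Remark 1 (Look-Ahead Matters):* Validity under causal asymmetry does not, for a general test, imply validity under tampering. Consider the fraction of pairs with $c_{2j-1}=c_{2j}$. Under causal asymmetry it is at most $(1+\bar\eta)/2+o(1)$ in probability. With look-ahead it can tend to $1-(1-\bar\eta)^2/2$, which is larger for $0<\bar\eta<1$. A test with a threshold between these values has vanishing level in the first model, yet can be made to reject with probability tending to one in the second.

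*Corollary 1:* Suppose that $|N_t-e_t|\le w_t$, where the pairs $(e_t,w_t)$ are independent and

$$\mathbb P\{e_t>w_t\}\ge\frac{1-\bar\eta}2,\qquad\mathbb P\{e_t<-w_t\}\ge\frac{1-\bar\eta}2.$$

Then the law of $c$ is $\bar\eta$-admissible, however the disturbances $N_t-e_t$ depend on the whole sequence.

*Proof:* Thin the two events independently to probability exactly $(1-\bar\eta)/2$. Set $\omega_t=\pm1$ on them and $\omega_t=*$ otherwise, and apply Theorem 1. ■

## III. Robust LAD-SPS with Coloured Noise

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Matrix norms are operator norms. Throughout this section,

$$c_t=\mathrm{sign}(X_t+a_t),\qquad X\sim\mathcal N(0,\Sigma),\qquad\Sigma_{tt}=1,\qquad|a_t|\le a,\tag{2}$$

where the $a_t$ are constants. This covers noise with a Gaussian copula and arbitrary, time-varying continuous marginals with $|\mathbb E\,\mathrm{sign}(N_t)|\le2\Phi(a)-1$.

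We measure colouring by the condition number $\kappa$ of $\Sigma$, or by a bound $\|\Sigma-I\|\le\delta$. If $X$ is stationary with spectral density $\Psi$, normalised to have mean one, then $\kappa\le\sup\Psi/\inf\Psi$ and $\|\Sigma-I\|\le\|\Psi-1\|_\infty$ for every $n$.

*Remark 2 (A Sequential Oracle Fails):* Let $W$ be standard Gaussian, and put $X_t=W_t$ for $t<n$ and

$$X_n=\sqrt{1-\delta^2}\,W_n+\frac{\delta}{\sqrt{n-1}}\sum_{t<n}W_t.$$

Then $\|\Sigma-I\|=\delta$. Given that all earlier signs are positive, the bias of the last sign tends to one as $n\to\infty$, however small $\delta>0$ is.

### A. Arbitrary Condition Number

We first bound a correlated Gaussian vector by independent variables. The idea of adding independent noise to obtain domination by a product measure is due to Liggett, Schonmann and Stacey [13], who used it for finitely dependent fields. Here the added noise is chosen so that a spectral bound suffices. We use Šidák's inequality [14]: for a centred Gaussian vector $\zeta$,

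$$\mathbb P\{|\zeta_j|\le x_j\ \forall j\}\ge\mathbb P\{|\zeta_t|\le x_t\}\;\mathbb P\{|\zeta_j|\le x_j\ \forall j\ne t\}.$$

*Lemma 2:* If $\xi\sim\mathcal N(0,C)$ with $C\preceq I$, then $\xi$ can be coupled with i.i.d. variables $w_t$ such that $|\xi_t|\le w_t$ for all $t$ and $\mathbb Ew_t\le7/3$.

*Proof:* Put $y_t=\xi_t^2+\nu_t$, where the $\nu_t$ are i.i.d. exponential with mean $4$ and independent of $\xi$. The density of $y$ is

$$4^{-n}e^{-\sum_ty_t/4}\,\mathbb E\big[e^{\|\xi\|^2/4}\mathbb 1\{\xi_t^2\le y_t\ \forall t\}\big]\ \propto\ e^{-\sum_ty_t/4}\,\mathbb P\{\zeta_t^2\le y_t\ \forall t\},$$

where $\zeta$ is centred Gaussian with covariance $C(I-C/2)^{-1}\preceq2I$.

Given the other coordinates, the density of $y_t$ at $v>0$ is therefore proportional to $\frac14e^{-v/4}\psi(v)$, where

$$\psi(v)=\mathbb P\{\zeta_t^2\le v\mid\zeta_j^2\le y_j\ \forall j\neq t\}.$$

By Šidák's inequality, $\mathbb P\{2W_1^2\le v\}\le\psi(v)\le1$, with $W_1$ standard normal. The normalising constant is thus at least $\mathbb Ee^{-W_1^2/2}=1/\sqrt2$. Consequently,

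$$\mathbb P\{y_t>v\mid y_1,\dots,y_{t-1}\}\le\min\{1,\sqrt2e^{-v/4}\}=\mathbb P\{2\ln2+\nu_1>v\}.$$

Generate $y$ sequentially by conditional quantiles of independent uniform variables. The same uniforms give i.i.d. variables $w_t^2\ge y_t$ distributed as $2\ln2+\nu_1$. Finally, draw $\xi$ given $y$. We have $\mathbb Ew_t\le\sqrt{4+2\ln2}<7/3$. ■

*Theorem 2:* Under (2), with $\Sigma$ non-singular, suppose that

$$1+\bar\eta\ \ge\ 2\Phi\Big(a\sqrt\kappa+\tfrac73\sqrt{\kappa-1}\Big).$$

Then the law of $c$ is $\bar\eta$-admissible, and $\mathbb P\{\theta^*\in\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}\}\ge1-q/m$.

*Proof:* Let $\sigma^2$ be the least eigenvalue of $\Sigma$. The largest is at least one, so $1/\sigma\le\sqrt\kappa$. Write $X/\sigma=W+\sqrt{\kappa-1}\,\xi$, with $(\xi,w)$ as in Lemma 2 and $W$ an independent standard Gaussian vector. Put $e_t=W_t+a_t/\sigma$. Since $\Phi$ is convex on the negative half-line,

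$$\mathbb P\{\pm e_t>\sqrt{\kappa-1}\,w_t\}\ge\Phi\Big(-a\sqrt\kappa-\tfrac73\sqrt{\kappa-1}\Big)\ge\frac{1-\bar\eta}2.$$

Apply Corollary 1 to $(X_t+a_t)/\sigma$, and then Lemma 1. ■

### B. A Linear Bound for Weak Colouring

Theorem 2 gives some $\bar\eta<1$ for every finite $\kappa$. For $a=0$ and small $\delta$, however, it requires $\bar\eta$ of order $\sqrt\delta$. To reach order $\delta$, we introduce the colouring gradually.

Let $s^i$ be $s$ with its $i$th sign flipped. For a subset $A$ of the cube, define

$$\mathrm{out}_\mu(A)\triangleq\sum_i\mu\{s:s\in A,\ s^i\notin A\}.$$

*Lemma 3:* Let $\mu_\tau$ be a path of distributions, continuous on $[0,1]$ and differentiable on $(0,1)$. Suppose that, for some $r\ge0$, we have $\dot\mu_\tau(A)\le r\,\mathrm{out}_{\mu_\tau}(A)$ for all $A$ and $\tau$. If $\mu_0$ is $\eta_0$-admissible and $1+\bar\eta\ge(1+\eta_0)e^r$, then $\mu_1$ is $\bar\eta$-admissible.

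*Proof:* The random set with parameter $\ell+\ell'$ is the union of independent sets with parameters $\ell$ and $\ell'$. An expected minimum is at most the minimum of the expectations, so $M_{\ell+\ell'}f\le M_{\ell'}M_\ell f$. For $g_\tau=M_{\ln(1+\eta_0)+r\tau}f$, this gives

$$g_{\tau+\epsilon}(s)\le g_\tau(s)-r\epsilon\sum_i\big(g_\tau(s)-g_\tau(s^i)\big)_++O(\epsilon^2).$$

With $A_y=\{g_\tau>y\}$, it follows that

$$\frac{d}{d\tau}\mu_\tau(g_\tau)\le\int\big(\dot\mu_\tau(A_y)-r\,\mathrm{out}_{\mu_\tau}(A_y)\big)\,dy\le0.$$

Thus $\mu_1(g_1)\le\mu_0(g_0)\le u(f)$. ■

Our paths will be mixtures of product measures. Let $G$ be either $\Phi$ or $(1+\tanh)/2$; the second choice is used in Section IV. For $x\in\mathbb R^n$, let $P_x$ make the signs independent with $P_x\{s_i=1\}=G(x_i)$, and let $E_x$ be its expectation. Set

$$p_i\triangleq\min\{G(x_i),1-G(x_i)\},\qquad h_i\triangleq\frac{G'(x_i)}{p_i},\qquad z_i\triangleq\frac{\partial}{\partial x_i}\ln P_x(s).$$

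The score $z_i$ depends on $s$ only through $s_i$. It has mean zero and variance $\rho_i=p_ih_i^2/(1-p_i)$. For all $i$ and $j$,

$$\rho_j\le2p_jh_j^2,\qquad\rho_j\le h_i^2.\tag{3}$$

The first bound is clear. For the second, the logistic choice has $\rho_j\le1\le h_i\le2$. For $G=\Phi$, enclosing a square in a disc gives $(2\Phi(v)-1)^2\le1-e^{-v^2}$, and hence $\rho_j\le2/\pi$. The Gaussian hazard rate has derivative in $(0,1)$, so

$$\sqrt{2/\pi}\le h_i\le\sqrt{2/\pi}+|x_i|.\tag{4}$$

Fix $A$, and let $\chi_i(s)$ be the indicator that exactly one of $s$ and $s^i$ lies in $A$. It does not depend on $s_i$. For a family $y=(y_i)$ of functions, write

$$\langle y\rangle\triangleq\sum_ip_iE_x[\chi_iy_i].$$

Conditioning on the signs other than $s_i$ shows that

$$\langle1\rangle\le\mathrm{out}_{P_x}(A).\tag{5}$$

The next lemma bounds second derivatives by influences, in the spirit of Talagrand [15]. The point here is that only an operator norm enters, with no logarithmic factor. Put $k\triangleq1+\sqrt2$.

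*Lemma 4:* Let $B$ have zero diagonal, and let $L_i=\sum_jB_{ij}z_j$. Then

$$\langle L^2\rangle\le k^2\|B\|^2\langle h^2\rangle,\qquad\Big|\sum_{i,j}B_{ij}\,\partial_i\partial_jP_x(A)\Big|\le k\|B\|\langle h^2\rangle.$$

*Proof:* Let $E^i$ be $E_x$ with $s_i$ made fair. For $j\ne i$, let $\gamma_{ij}\in\{-1,0,1\}$ be the average of $1-2\chi_j$ over the two values of $s_i$. It depends on neither $s_i$ nor $s_j$.

We claim that $\chi_i\gamma_{ij}$ does not depend on $s_j$ either. Fix the remaining coordinates. An even number of the four edges of the resulting square join $A$ to its complement. If $\gamma_{ij}\ne0$, then both or neither of the edges in direction $j$ do so. The same then holds in direction $i$, so $\chi_i$ is constant on the square. This proves the claim.

Since $\chi_i$, $z_j$ and $L_i$ do not depend on $s_i$, the claim gives

$$E^i[\chi_i(1-2\chi_j)z_jL_i]=E_x[\chi_i\gamma_{ij}z_jL_i]=B_{ij}\rho_jE_x[\chi_i\gamma_{ij}].$$

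Multiply by $B_{ij}$ and sum over $j$. With $L_i'=\sum_jB_{ij}\chi_jz_j$, we obtain from (3)

$$E_x[\chi_iL_i^2]\le2E^i[\chi_iL_iL_i']+\|B\|^2h_i^2E_x\chi_i.\tag{6}$$

For non-negative $y$ we have $p_iE^iy\le\frac12E_xy$. Using (3) again,

$$\sum_ip_iE^i[(L_i')^2]\le\tfrac12\|B\|^2\sum_j\rho_jE_x\chi_j\le\|B\|^2\langle h^2\rangle.$$

Put $\Lambda^2=\langle L^2\rangle$ and $H^2=\langle h^2\rangle$. Summing (6) with weights $p_i$ and applying Cauchy–Schwarz gives

$$\Lambda^2\le2\Lambda\|B\|H+\|B\|^2H^2.$$

Thus $\Lambda\le k\|B\|H$.

For the second bound, note that $\partial_i\partial_jP_x(A)=p_ih_iE_x[\Delta_iz_j]$ for $j\ne i$. Here $\Delta_i$ is the increment of $\mathbb 1_A$ as $s_i$ goes from $-1$ to $1$, so $|\Delta_i|=\chi_i$. The sum is therefore at most $\langle h|L|\rangle\le H\Lambda$ in absolute value. ■

*Theorem 3 (Linear Cost of Colouring):* Under (2), suppose that $\|\Sigma-I\|\le\delta<1/(2+\sqrt2)$ and $1+\bar\eta\ge2\Phi(a)\,e^{r}$, where

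$$r\triangleq\frac{(1+\sqrt2)\,\delta}2\left(\frac{\sqrt{2/\pi}+a+\sqrt\delta}{1-(2+\sqrt2)\delta}\right)^2.$$

Then the law of $c$ is $\bar\eta$-admissible, and $\mathbb P\{\theta^*\in\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}\}\ge1-q/m$.

*Proof:* Let $\mu_\tau$ be the law (2) with $\Sigma$ replaced by $I+\tau(\Sigma-I)$. Under $\mu_0$ the signs are independent, so $\mu_0$ is $(2\Phi(a)-1)$-admissible. Put

$$b=\frac\delta{1-\delta},\qquad B=\frac{\Sigma-I}{1-\delta},\qquad a_t'=\frac{a_t}{\sqrt{1-\delta}},\qquad a'=\frac a{\sqrt{1-\delta}}.$$

Then $B$ has zero diagonal, $\|B\|\le b$ and $kb<1$. Rescaling and splitting off a standard Gaussian vector shows that $\mu_\tau=\mathbb EP_\xi$, with $G=\Phi$ and $\xi\sim\mathcal N((a_t'),bI+\tau B)$.

Fix $A$. Evaluate the brackets at $x=\xi$ and define

$$J^2=\mathbb E\langle1\rangle,\qquad H^2=\mathbb E\langle h^2\rangle,\qquad\Lambda^2=\mathbb E\langle L^2\rangle,\qquad Q^2=\mathbb E\langle\xi^2\rangle.$$

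Lemma 4 and Gaussian interpolation give

$$\Lambda\le kbH,\qquad\dot\mu_\tau(A)=\tfrac12\mathbb E\sum_{i,j}B_{ij}\partial_i\partial_jP_\xi(A)\le\tfrac12kbH^2.\tag{7}$$

It remains to bound $H$ in terms of $J$. Let $\psi_i(x)=x_ip_iE_x\chi_i$. Gaussian integration by parts gives

$$\mathbb E[(\xi_i-a_i')\psi_i(\xi)]=b\,\mathbb E\,\partial_i\psi_i(\xi)+\tau\sum_jB_{ij}\,\mathbb E\,\partial_j\psi_i(\xi).$$

Here $\partial_i\psi_i=(p_i-|x_i|\phi(x_i))E_x\chi_i\le p_iE_x\chi_i$, and $\partial_j\psi_i=x_ip_iE_x[\chi_iz_j]$ for $j\ne i$. Summing over $i$ and using Cauchy–Schwarz,

$$Q^2\le a'JQ+bJ^2+Q\Lambda,\qquad\text{so}\qquad Q\le(a'+\sqrt b)J+\Lambda.$$

By (4), $H\le\sqrt{2/\pi}\,J+Q$. Combined with $\Lambda\le kbH$, this gives

$$H\le\frac{\sqrt{2/\pi}+a'+\sqrt b}{1-kb}\,J\le\sqrt{1-\delta}\;\frac{\sqrt{2/\pi}+a+\sqrt\delta}{1-(1+k)\delta}\,J.$$

Now (7) and (5) yield $\dot\mu_\tau(A)\le rJ^2\le r\,\mathrm{out}_{\mu_\tau}(A)$. Lemmas 3 and 1 finish the proof. ■

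For example, $a=0$ and $\delta=0.05$ give $r<0.092<\ln1.1$. The setting $\bar\eta=10\%$ used in the experiments of [1] therefore protects LAD-SPS, at every sample size, against all zero-mean stationary Gaussian noises whose spectrum stays within $5\%$ of its mean.

### C. Lower Bounds

*Proposition 1:* Let $0<\delta<1$ and $(1+\bar\eta)^2<1+\frac2\pi\arcsin\delta$. For even $n$ and $d=n/2$, there are regressors and noises satisfying (2), with $a=0$ and $\|\Sigma-I\|=\delta$, such that for fixed $m$ and $q$,

$$\mathbb P\{\theta^*\in\widehat\Theta^{\mathrm{LAD}}_{\bar\eta}\}\to0\qquad\text{as }n\to\infty.$$

*Proof:* Let $\varphi_{2j-1}=\varphi_{2j}$ be the $j$th unit vector. Let the pairs $(X_{2j-1},X_{2j})$ be independent, each with correlation $\delta$. For residual signs $s$,

$$\|Z_0\|^2-\|Z_i\|^2=\frac2n\sum_j\mathbb 1\{\alpha_{i,2j-1}\ne\alpha_{i,2j}\}\,s_{2j-1}s_{2j}.$$

Let $y_j=c_{2j-1}c_{2j}$ if the $j$th pair avoids $\mathcal U$, and $y_j=-1$ otherwise. Then $s_{2j-1}s_{2j}\ge y_j$ for all $s\in[c,\mathcal U]$. The $y_j$ are i.i.d., independent of the $\alpha_{i,t}$, and

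$$\mathbb Ey_j=\frac{1+\frac2\pi\arcsin\delta}{(1+\bar\eta)^2}-1>0.$$

By the law of large numbers, with probability tending to one, $\|Z_0\|$ is strictly the largest norm for every $s\in[c,\mathcal U]$. ■

Let $\eta^*(\delta)$ be the infimum of the $\bar\eta$ for which Robust LAD-SPS keeps its level for all $n$, $d$ and regressors, and all noises (2) with $a=0$ and $\|\Sigma-I\|\le\delta$. Theorem 3 and Proposition 1 show that, as $\delta\to0$,

$$(1-o(1))\,\frac\delta\pi\ \le\ \eta^*(\delta)\ \le\ (1+\sqrt2+o(1))\,\frac\delta\pi.$$

A spectral bound is also necessary if all sign tests are to be protected at once.

*Proposition 2:* Let $X$ be a centred stationary Gaussian process with unit variance, whose spectral density $\Psi$ is bounded away from zero. There is an $\bar\eta<1$ such that the law of $(\mathrm{sign}\,X_t)_{t\le n}$ is $\bar\eta$-admissible for every $n$ if and only if $\Psi$ is essentially bounded.

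*Proof:* Sufficiency is Theorem 2. Conversely, admissibility applied to the indicator of a point shows that each orthant has probability at most $((1+\bar\eta)/2)^n$.

Let $v_t=\Gamma\cos(\nu t+\vartheta)$, with $\Gamma>0$ and $\vartheta$ uniform on $[0,2\pi]$. The box $\{x:|x_t-v_t|<|v_t|\ \forall t\}$ lies in one orthant. By the Gaussian shift formula, Jensen's inequality and Šidák's inequality, its probability is at least

$$e^{-v^{\mathrm T}\Sigma^{-1}v/2}\prod_t\big(2\Phi(|v_t|)-1\big).$$

Let $\hat v$ be the Fourier transform of $(v_t)_{t\le n}$. Parseval's identity gives

$$v^{\mathrm T}\Sigma^{-1}v=\sup_y\,(2y^{\mathrm T}v-y^{\mathrm T}\Sigma y)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat v|^2}{\Psi}.$$

The average of the right side over $\vartheta$ is $n\Gamma^2/2$ times a Fejér mean of $1/\Psi$ at $\nu$. These means converge to $1/\Psi(\nu)$ almost everywhere. Take logarithms, average over $\vartheta$, divide by $n$ and let $n\to\infty$. For almost every $\nu$,

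$$\ln\frac{1+\bar\eta}2\ge-\frac{\Gamma^2}{4\Psi(\nu)}+\mathbb E\ln\big(2\Phi(\Gamma|\cos\vartheta|)-1\big).$$

If $\Psi$ is not essentially bounded, let $\Psi(\nu)\to\infty$ and then $\Gamma\to\infty$. This forces $\bar\eta\ge1$. ■

## IV. Least-Squares SPS with Coloured Noise

For least squares, Lemma 1 conditions on the magnitudes, and large magnitudes strengthen the dependence between signs. Our bound therefore contains an additive term.

We use a result of Fathi [16, Corollary 2.4]. Let $\xi$ be centred with density $e^{-V}$, where $\nabla^2V\succeq b^{-1}I$. Then there is a symmetric matrix function $K$, called a *Stein kernel*, with $0\preceq K\preceq bI$ and

$$\mathbb E[\xi^{\mathrm T}\nabla F(\xi)]=\mathbb E\sum_{i,j}K_{ij}(\xi)\,\partial_i\partial_jF(\xi)$$

for smooth $F$ with bounded derivatives.

*Theorem 4:* Let the noise be zero-mean Gaussian with correlation matrix $\Sigma$, where $\|\Sigma-I\|\le\delta$ and $0<\delta<1$. For $0<\bar\eta<1$,

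$$\mathbb P\{\theta^*\in\widehat\Theta_{\bar\eta}\}\ \ge\ 1-\frac qm-n\,(1+\bar\eta)^{-(1-\delta^2)/(32\delta)}.$$

*Proof:* Let $X$ be the standardised noise, $D=\mathrm{diag}(|X_t|)$ and $\ell=\ln(1+\bar\eta)<1$. Given $D$, the law of the signs is proportional to $\exp(s^{\mathrm T}Cs/2)$, where

$$C=D\big((1-\delta)^{-1}I-\Sigma^{-1}\big)D\succeq0,\qquad\|C\|\le\frac{2\delta}{1-\delta^2}\max_tX_t^2.$$

Thus $\|C\|<\ell/8$ outside an event of probability at most $n\exp(-(1-\delta^2)\ell/(32\delta))$. By Lemma 1, it suffices to prove admissibility for such $C$. Adding a small multiple of $I$ does not change the law, so we may assume $C\succ0$.

We use the Hubbard–Stratonovich representation, as in [17]. The law equals $\mathbb EP_\xi$, where $G=(1+\tanh)/2$ and $\xi$ has density proportional to

$$e^{-x^{\mathrm T}C^{-1}x/2}\prod_t\cosh x_t.$$

This density is even, and its potential has Hessian at least $(8/\ell-1)I$. Hence $\xi$ has a Stein kernel with $0\preceq K\preceq(\ell/7)I$.

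The path $\mu_\tau=\mathbb EP_{\sqrt\tau\xi}$ starts at $u$ and satisfies

$$\dot\mu_\tau(A)=\tfrac12\,\mathbb E\sum_{i,j}K_{ij}(\xi)\,\partial_i\partial_jP_x(A)\big|_{x=\sqrt\tau\xi}.$$

The off-diagonal part of $K$ is a difference of two matrices between $0$ and $(\ell/7)I$, so its norm is at most $\ell/7$. Apply Lemma 4 to it for each $\xi$, using $h_i\le2$. For the diagonal part, $|G''(x_i)|\le4p_i$ gives $\sum_i|\partial_i^2P_x(A)|\le4\langle1\rangle$. With (5),

$$\dot\mu_\tau(A)\le\tfrac27(k+1)\,\ell\;\mathrm{out}_{\mu_\tau}(A)\le\ell\;\mathrm{out}_{\mu_\tau}(A).$$

Lemma 3, with $\eta_0=0$, completes the proof. ■

For fixed $\bar\eta$, the loss vanishes when $\delta=o(1/\ln n)$. A total variation comparison with white noise, as in [1, Section II], needs $\delta=o(n^{-1/2})$ in the worst case.

## V. Conclusions

The random index set of Robust SPS was designed for independent asymmetric noise, but it also protects against dependence. It withstands non-causal tampering with a random subset of the signs at no extra cost. In the LAD version it handles Gaussian copulas with bounded condition number, and for zero medians the worst-case cost of weak colouring is linear in $\|\Sigma-I\|$.

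Two questions remain open here. The first is the exact constant in $\eta^*(\delta)$, which we have located within a factor of $1+\sqrt2$. The second is whether the structure of the least-squares statistic can remove the factor $n$ from Theorem 4.
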